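# Convexity makes kinetic mean-field Langevin dynamics ergodic only under fluctuation–dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kinetic mean-field Langevin dynamics in dimension $d\ge2$ with a Lipschitz, strongly monotone friction. We prove that every uniformly convex energy gives an exponentially ergodic dynamics if and only if the friction satisfies a fluctuation–dissipation relation. For every other friction, however close to linear, some energy that is convex in both the displacement and the flat sense has several stable equilibria. Its $n$-particle system needs a time $e^{cn}$ to mix. For odd frictions and a confinement of stiffness $\lambda$, the optimal small-interaction constant is $\lambda$ under fluctuation–dissipation and of order $\sqrt\lambda$ otherwise. In the second case we also obtain non-uniqueness for convex pair potentials, and periodic solutions coexisting with a unique equilibrium.

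## Introduction

We consider the second order McKean–Vlasov equation
$$dP_t=V_t\,dt,\qquad dV_t=\sqrt2\,dB_t-A(V_t)\,dt-\mathcal D_mH(\mathbb P_{P_t},P_t)\,dt\tag{0.1}$$
and its particle system
$$dP^i_t=V^i_t\,dt,\qquad dV^i_t=\sqrt2\,dB^i_t-A(V^i_t)\,dt-\mathcal D_mH(\mu_{\mathbf P_t},P^i_t)\,dt,\qquad \mu_{\mathbf p}=\frac1n\sum_{i=1}^n\delta_{p_i}.\tag{0.2}$$
Here $A$ is a friction field, and $\mathcal D_mH$ is the intrinsic derivative of an energy $H$ that includes the confinement.

Aboubacrine Assadek [1] proves exponential ergodicity of the overdamped dynamics under a uniform convexity condition on $H$. His result for (0.1), which extends Bolley, Guillin and Malrieu [4], is of a different kind. The friction may be any Lipschitz, strongly monotone field, but the force must be a small perturbation of a linear one. In both papers the admissible size of the perturbation stays bounded as the confinement becomes stiff.

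For linear friction, convexity can replace this smallness. See Monmarché [13] and Guillin–Monmarché [8] for pair interactions, and Chen–Lin–Ren–Wang [5] for flat convex energies. These works use the explicit Gibbs equilibrium, which a general friction does not have. It is natural to ask whether smallness in [1, 4] is only a limitation of synchronous coupling. The usual counterexamples do not answer this. They rely on a non-convex potential, as in [6], or on non-gradient dynamics, as for the periodic solutions of [11, 15].

We answer the question for every friction. In a stiff trap, (0.1) can be averaged over the fast oscillations, in the spirit of [7]. We show that the averaged equilibrium can respond in the wrong direction: adding a potential $\phi$ can *increase* the mean of $\phi$. A convex penalty then acts as a positive feedback. The main step is a rigidity theorem showing that this happens whenever fluctuation–dissipation fails.

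The mechanism has physical precedents. Nonlinear friction can drive Brownian motors [12], and modes at different temperatures can form a maser [17]. Our rigidity theorem is similar in spirit to the characterization of Gibbs states by passivity [14]. No result of these three papers is used.

**Main contributions.**

1. *General frictions.* Convexity implies uniqueness, exponential ergodicity or uniform in time propagation of chaos exactly under fluctuation–dissipation (Theorem 1.1). Otherwise there can be any number of stable equilibria, with exponentially slow mixing (Theorem 1.2).
2. *Odd frictions.* We find the order of the optimal smallness constant (Theorem 1.3). We show that smallness cannot be dropped for convex pair potentials (Theorem 1.4), and that uniqueness of the equilibrium does not imply convergence (Theorem 1.5).

**Plan of the paper.** Section 1 contains the assumptions, the theorems and examples. Section 2 introduces the frozen and averaged Fokker–Planck equations and states the two key propositions. Section 3 proves these propositions and the theorems.

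## 1. Assumptions and main theorems

### 1.1 Settings and assumptions

Throughout, $d\ge2$. As in [1], $\mathcal D_mH=\nabla_x\frac{\delta H}{\delta m}$ and $\mathcal D_m^2H=\nabla^2_{x,y}\frac{\delta^2H}{\delta m^2}$. We write $[\cdot]_1$ for a Lipschitz constant and set
$$\|H\|_*=\sup_\mu[\mathcal D_mH(\mu,\cdot)]_1+\|\mathcal D_m^2H\|_{\mathrm{op},\infty}.$$

**A1 (Friction).** $[A]_1<\infty$, and $\langle A(v)-A(v'),v-v'\rangle\ge\lambda_A|v-v'|^2$ with $\lambda_A>0$.

**A2 (Regularity).** $H:\mathcal P_2(\mathbb R^d)\to\mathbb R$ has two jointly continuous flat derivatives, which are $C^2$ in space, and $\|H\|_*<\infty$.

These two assumptions are always in force. They make (0.1) and (0.2) well posed in $\mathcal P_2$. We write $f_t$ for the law of $(P_t,V_t)$ and $S^n_t$ for the semigroup of (0.2). The next assumption is the overdamped condition of [1].

**A3 (Uniform convexity).** $\nabla_x\mathcal D_mH(\mu,x)\succeq\underline\lambda I$ for all $(\mu,x)$, with $\underline\lambda>\|\mathcal D_m^2H\|_{\mathrm{op},\infty}$.

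Under A3, the function $H_n(\mathbf p)=nH(\mu_{\mathbf p})$ is strongly convex with Lipschitz gradient, uniformly in $n$. We call $H$ *flat convex* if it is convex along linear interpolations of measures.

We say that (0.1) is *exponentially ergodic* if it has a stationary solution $f_\infty$ such that
$$\mathcal W_2(f_t,f_\infty)\le Ce^{-ct}\mathcal W_2(f_0,f_\infty)\quad\text{for all }f_0\in\mathcal P_2.$$
It *propagates chaos uniformly in time* if, for all $f_0\in\mathcal P_2$,
$$\sup_{t\ge0}n^{-1/2}\mathcal W_2(f_0^{\otimes n}S_t^n,f_t^{\otimes n})\to0\quad\text{as }n\to\infty.$$
A stationary solution is *stable* if it attracts one of its $\mathcal W_2$-neighbourhoods exponentially fast.

**Definition (Fluctuation–dissipation).** Let $M_\beta$ be the probability density proportional to $e^{-\beta|v|^2/2}$. The friction is *thermal* if, for some $\beta>0$ and $a\in\mathbb R^d$,
$$\nabla\cdot\big((A(v)-a-\beta v)M_\beta(v)\big)=0.$$
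Equivalently, up to a constant force, friction and noise preserve a Maxwellian.

For a symmetric matrix $N\succeq I$, put $H_{\lambda,N}(\mu)=\frac\lambda2\int|Np|^2\,\mu(dp)$, and put $H_\lambda=H_{\lambda,I}$. If $\|H'\|_*<\lambda$, then $H_{\lambda,N}+H'$ satisfies A3.

### 1.2 Main results for general frictions

**Theorem 1.1 (Dichotomy).** *The following are equivalent.*

1. *$A$ is thermal.*
2. *For every $H$ satisfying A3, equation (0.1) is exponentially ergodic.*
3. *For every $H$ satisfying A3, chaos propagates uniformly in time.*
4. *For every flat convex $H$ satisfying A3, equation (0.1) has at most one stationary solution in $\mathcal P_2$.*

*Proof.* See Section 3.2.

**Theorem 1.2 (Convex phase transitions).** *Suppose that $A$ is not thermal. There is a symmetric $N\succeq I$, equal to $I$ if $A$ is odd, with the following property. For each $J\ge2$ there is $C$ such that, for every large $\lambda$, some flat convex $H'$ with $\|H'\|_*\le C\sqrt\lambda$ satisfies the following, with $H=H_{\lambda,N}+H'$.*

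1. *Equation (0.1) has $J$ distinct stable stationary solutions $f^{(1)},\dots,f^{(J)}$.*
2. *For every $n$, system (0.2) converges to a unique invariant law. However, for some $c>0$, all large $n$ and all $i\ne j$,*
$$\big\|(f^{(i)})^{\otimes n}S_t^n-(f^{(j)})^{\otimes n}S_t^n\big\|_{TV}\ge1-e^{-cn}\qquad\text{for }0\le t\le e^{cn}.$$
3. *Chaos does not propagate uniformly in time.*

*Proof.* See Section 3.2.

### 1.3 Main results for odd frictions

Let $c_*(A,\lambda)$ be the supremum of the $c\ge0$ such that (0.1) is exponentially ergodic for every $H=H_\lambda+H'$ with $\|H'\|_*<c$.

**Theorem 1.3 (Optimal smallness constant).** *If $A$ is thermal, then $c_*(A,\lambda)=\lambda$. If $A$ is odd and not thermal, there is $C_A$ such that, for all $\lambda>0$,*
$$\lambda_A\Big(\sqrt\lambda-\tfrac32[A]_1\Big)\le c_*(A,\lambda)\le C_A\sqrt\lambda .$$
*The lower bound holds for every friction.*

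**Theorem 1.4 (Convex pair potentials).** *Let $A$ be odd and not thermal. There is $C$ such that, for every large $\lambda$, there are smooth even $U,W$ with*
$$\|\nabla^2U-\lambda I\|_{\mathrm{op},\infty}\le C\sqrt\lambda,\qquad \sqrt\lambda\,I\preceq\nabla^2W\preceq C\sqrt\lambda\,I,$$
*for which (0.1), with $H(\mu)=\int U\,d\mu+\frac12\iint W(p-p')\,\mu(dp)\mu(dp')$, has at least two stationary solutions.*

Let $\Phi(\mu)$ be the position marginal of the invariant law of (0.1) when its measure argument is frozen at $\mu$. This is the kinetic version of the invariant measure map of [1].

**Theorem 1.5 (Self-sustained oscillations).** *Let $A$ be odd and not thermal. There is $C$ such that, for every large $\lambda$, some $H=H_\lambda+H'$ with $\|H'\|_*\le C\sqrt\lambda$ has both of the following properties.*

1. *The map $\Phi\circ\Phi$ is constant. In particular, (0.1) has exactly one stationary solution.*
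2. *Equation (0.1) has a non-constant periodic solution.*

*Proofs.* See Section 3.3.

### 1.4 Comments on the friction and the assumptions

For odd $A$, the Hessian of $H_n$ in Theorem 1.2 has its spectrum in $[\lambda-C\sqrt\lambda,\lambda+C\sqrt\lambda]$. So mixing can be exponentially slow in the dimension for a strongly convex potential whose condition number is arbitrarily close to $1$.

The positive statements adapt known methods. The thermal case follows [8, 13, 18]. The lower bound in Theorem 1.3 is a rescaled form of the coupling of [1, 4]; for linear friction, a sufficient condition of the same order appears in [16]. The new content is the converse, for every non-thermal friction.

We do not treat $d=1$, since the argument needs two oscillation modes. The constants $C$ are not explicit. In Theorem 1.5 we claim neither flat convexity of $H$ nor stability of the periodic solution.

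### 1.5 Examples

**Gradient frictions.** A gradient field is thermal only if it equals $a+\beta v$. Indeed, write $A-a-\beta v=\nabla r$ and test the defining equation against $r$, which gives $\int|\nabla r|^2M_\beta=0$. Hence all the counterexamples exist for
$$A(v)=v+\varepsilon\frac{v}{\sqrt{1+|v|^2}},\qquad\text{for every }\varepsilon>0.$$

**Linear frictions.** A linear $A$ is thermal if and only if its symmetric part is scalar. A magnetic force is thus harmless, whereas anisotropic damping with isotropic noise is not.

## 2. Connection with partial differential equations

A stationary solution of (0.1) solves a linear stationary Fokker–Planck equation in the potential that it generates. This section studies these linear equations in a stiff trap. Convergence of laws means convergence of the integrals of all continuous functions of polynomial growth.

### 2.1 Frozen equations

**Lemma 2.1.** *Consider $dP=V\,dt$, $dV=F(t,P,V)\,dt+\sqrt2\,dB$ in any dimension, with $F$ continuous and $K$-Lipschitz in $(P,V)$.*

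*(a) The laws at time $T$ started from $z$ and $z'$ have relative entropy at most $C(K,T)|z-z'|^2$.*

*(b) Suppose that $F$ is autonomous (respectively $T$-periodic). Suppose that the generator satisfies $\mathcal L_tQ\le C-cQ$ for some $C^2$ function $Q$ comparable to $1+|z|^2$. Then there is a unique invariant (respectively $T$-periodic) law. It attracts bounded subsets of $\mathcal P_2$ exponentially fast in $\mathcal W_2$.*

*Proof.* (a) We use the coupling of [9]. Let $\ell$ be the cubic polynomial with $(\ell,\dot\ell)(0)=z'-z$ and $(\ell,\dot\ell)(T)=0$. If $Z$ starts from $z$, then $Z+(\ell,\dot\ell)$ starts from $z'$ and equals $Z$ at time $T$. It solves the equation with an additional force bounded by $C(K,T)|z-z'|$. Girsanov's theorem gives (a).

(b) By (a) and the inequality $\|\cdot\|_{TV}\le1-\frac12e^{-\mathrm{Ent}}$, the time-$T$ kernels started in a sublevel set of $Q$ have mutual total variation distance bounded away from $1$. Under this condition and the drift inequality, Harris' theorem [10] gives uniqueness and geometric convergence in the $Q$-weighted total variation norm. That norm controls $\mathcal W_2^2$. ∎

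Let $N$ be symmetric with positive integer eigenvalues. Put
$$\omega=\sqrt\lambda,\qquad y=\omega Np,\qquad z=(y,v),\qquad E=\tfrac12|z|^2.$$
To an energy $\mathcal H$ in the variable $y$ we associate
$$H'(\mu)=\omega^{-1}\mathcal H\big((\omega N)_\#\mu\big),\qquad\text{so that}\qquad\|H'\|_*\le\sqrt\lambda\,\|N\|^2\|\mathcal H\|_*.\tag{2.1}$$
Let $\mathcal S$ be the space of smooth functions of $y$ with bounded Hessian. Freezing $\frac{\delta\mathcal H}{\delta m}$ at $h\in\mathcal S$ turns (0.1), with $H=H_{\lambda,N}+H'$, into the diffusion with generator
$$\mathcal L_h^\omega=\omega X_N+\mathcal A+\mathcal F_h,$$
where
$$X_N=Nv\cdot\nabla_y-Ny\cdot\nabla_v,\qquad\mathcal A=\Delta_v-A(v)\cdot\nabla_v,\qquad\mathcal F_h=-N\nabla h(y)\cdot\nabla_v.$$

**Lemma 2.2.** *Fix $h\in\mathcal S$ and $K>0$. Let $k(t,y)$ be smooth, constant or periodic in $t$, with bounded Hessian and $|\nabla k|\le K$. For $\omega$ above a threshold independent of $k$, Lemma 2.1(b) applies to $\mathcal L^\omega_{h+k}$. Every moment of the invariant or periodic law is bounded independently of $\omega$, $k$ and $t$.*

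*Proof.* Take $Q=1+E+\omega^{-1}\big(h(y)+\frac{\lambda_A}2v\cdot N^{-1}y\big)$. For large $\omega$ it is comparable to $1+E$, and
$$\mathcal L^\omega_{h+k}Q=d-v\cdot(A(v)+N\nabla k)+\tfrac{\lambda_A}2(|v|^2-|y|^2)+O\big(\omega^{-1}(1+E)\big)\le C-cQ.$$
Since $|\nabla_vQ|^2\le CQ$, every power of $Q$ satisfies a similar inequality. ∎

We denote the invariant law of $\mathcal L_h^\omega$ by $\pi_h^\omega$, and its $y$-marginal by $\rho_h^\omega$.

### 2.2 Averaged equations

We use the following standard facts [3].

**(F)** Let $\mathcal L=\frac12\Delta+\mathbf b\cdot\nabla$, with $\mathbf b$ Lipschitz and $z\cdot\mathbf b(z)\le C-c|z|^2$. Then $\mathcal L^*\pi=0$ has exactly one probability solution. It is the invariant law of the diffusion, it has a continuous density, and its moments are bounded in terms of $C$ and $c$. By tightness and uniqueness, it is continuous under locally uniform convergence of drifts with common $C$ and $c$.

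Let $e$ be an orthonormal frame diagonalizing $N$. In its coordinates put
$$w_j=v_j+iy_j=\sqrt{2E_j}\,e^{i\theta_j},\qquad X_\alpha=\sum_j\alpha_j\partial_{\theta_j}\quad(\alpha\in\mathbb R^d).$$
Let $T_e$ be the torus of rotations of the angles $\theta_j$, and let $G_\alpha\subset T_e$ be the closure of the flow of $X_\alpha$. The field $X_N$ is of this form, and its flow is a circle $G_N$.

For a closed subgroup $G\subset T_e$ with normalized Haar measure, set
$$\varphi^G=\int_G\varphi\circ R\,dR,\qquad\mathcal L^G\varphi=\int_G\big(\mathcal L(\varphi\circ R)\big)\circ R^{-1}\,dR.$$
If $\pi$ is $G$-invariant, then $\int\mathcal L^G\varphi\,d\pi=\int\mathcal L(\varphi^G)\,d\pi$.

Suppose that $G\supset G_N$. Then $G$ rotates each plane $(y_j,v_j)$ uniformly, so the $G$-average of the projection onto the velocities is $\frac12I$. Hence
$$\mathcal A^G=\tfrac12\Delta_z-A^G(z)\cdot\nabla_z,$$
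where $A^G$ is Lipschitz, $\frac{\lambda_A}2$-monotone, and vanishes at $0$. Moreover $\mathcal F_h^GE=-(X_Nh)^G=0$. So (F) applies to $(\mathcal A+\mathcal F_h)^G$ **with constants independent of $h$**, and the invariant law is $G$-invariant by uniqueness.

Let $\pi_h$ be the invariant law of $(\mathcal A+\mathcal F_h)^{G_N}$, and let $\pi_e$ be that of $\mathcal A^{T_e}$. Their $y$-marginals are $\rho_h$ and $\rho_e$. Note that $\pi_e$ does not depend on $N$, and that $h\mapsto\pi_h$ is continuous for $C^1_{\rm loc}$ convergence.

Finally, put $q_\alpha(y)=\sum_j\alpha_jy_j^2/N_j$. The average of $-2y_j\partial_{v_j}$ is $\partial_{\theta_j}$, so
$$\mathcal F_{q_\alpha}^{G_N}=X_\alpha.\tag{2.2}$$

**Lemma 2.3 (Averaging).**

*(a) Let $\mathcal L$ have constant diffusion matrix and Lipschitz drift. Suppose that $(s_nX_\alpha+\mathcal L)^*\pi_n=0$, that $|s_n|\to\infty$, and that each moment of $\pi_n$ is bounded in $n$. Then every limit point $\pi$ is $G_\alpha$-invariant and solves $(\mathcal L^{G_\alpha})^*\pi=0$.*

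*(b) For $h\in\mathcal S$, $\pi_h^\omega\to\pi_h$ as $\omega\to\infty$.*

*(c) If the $\alpha_j$ are rationally independent, then $\pi_{h+bq_\alpha}\to\pi_e$ both as $b\to+\infty$ and as $b\to-\infty$.*

*Proof.* Dividing by $s_n$ gives $X_\alpha^*\pi=0$. Testing against $\varphi^{G_\alpha}$, with $\varphi\in C_c^\infty$, gives $\int\mathcal L(\varphi^{G_\alpha})\,d\pi=0$. This proves (a), and (b) follows from Lemma 2.2 and (F).

In (c) we have $G_\alpha=T_e$. By (2.2) and (a), the limit is the invariant law of $(\mathcal A+\mathcal F_h)^{T_e}$. Functions and measures invariant under $T_e$ are even in $v$, so $\int\mathcal F_h(\varphi^{T_e})\,d\pi_e=0$. This invariant law is therefore $\pi_e$. ∎

### 2.3 Rigidity and negative response

For $\beta>0$ define
$$g=\frac{\mathcal A^*M_\beta}{M_\beta}=\nabla\cdot A-\beta\,v\cdot A+\beta^2|v|^2-\beta d,\qquad\Gamma(\xi)=\int g(v)\,e^{\xi\cdot v-\xi\cdot\xi/2\beta}M_\beta(v)\,dv.$$
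The function $\Gamma$ is entire. If it is a linear form, then so is $g$, by injectivity of the Laplace transform. In that case $A$ is thermal, because $\nabla\cdot((A-a-\beta v)M_\beta)=(g+\beta a\cdot v)M_\beta$.

**Proposition 2.4 (Rigidity).** *Suppose that $\pi_e$ is radial on $\mathbb R^{2d}$ for every frame $e$. This holds in particular if $\rho_e$ does not depend on $e$. Then there is $\beta>0$ such that $\pi_e=M_\beta\otimes M_\beta$ for all $e$, and $\Gamma$ is odd. If moreover $A$ is odd, then $A$ is thermal.*

**Proposition 2.5 (Negative response).** *If $A$ is not thermal, there are $N$, equal to $I$ if $A$ is odd, and $h_0,h_1\in C_c^\infty(\mathbb R^d)$ such that*
$$\langle h_1-h_0,\rho_{h_1}-\rho_{h_0}\rangle>0.$$

*Proofs.* See Section 3.1.

## 3. Proof of main theorems

### 3.1 Proof of the key propositions

**Proof of Proposition 2.4.** The law $\rho_e$ is invariant under the coordinate reflections of the frame $e$. If it does not depend on $e$, it is invariant under all reflections, hence radial. Torus invariance gives
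$$\hat\pi_e(\eta,\xi)=\hat\rho_e\Big(\big(\sqrt{\eta_j^2+\xi_j^2}\big)_{j\le d}\Big),$$
so $\pi_e$ is radial too. From now on we assume only that each $\pi_e$ is radial.

*Step 1: the radial profile.* Let $\beta(E)E$ be the mean of $v\cdot A(v)$ on the sphere $\{|z|^2=2E\}$. The mean of $|v|^2$ on that sphere is $E$. So $\beta$ is locally Lipschitz on $(0,\infty)$, and
$$\lambda_A\le\beta(E)\le[A]_1.$$
Testing the equation for $\pi_e$ against radial functions shows that the law $\nu$ of $E$ satisfies $(E\nu)'=(d-\beta E)\nu$. Hence $\pi_e=F(E)\,dz$ with $F'=-\beta F$. In particular, $F$ does not depend on $e$.

*Step 2: averaging over frames.* For every $e$, the $T_e$-average of
$$\mathcal A^*F/F=(\beta^2-\beta')|v|^2-d\beta+\nabla\cdot A-\beta\,v\cdot A\tag{3.1}$$
vanishes almost everywhere.

Let $\gamma(s)$ and $\delta(s)$ be the means of $v\cdot A$ and $\nabla\cdot A$ on $\{|v|^2=s\}$. The function $\delta$ is bounded. The function $\gamma$ is Lipschitz, because $\gamma(r^2)=r\bar a(r)$ with $\bar a$ Lipschitz and $\bar a(0)=0$. Put
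$$\psi_E(u)=\delta(E+u)-\beta(E)\gamma(E+u),\qquad\kappa(E)=d\beta-(\beta^2-\beta')E.$$
We have $|v|^2=E+\sum_jE_j\cos2\theta_j$. Averaging over frames therefore gives, for independent uniform angles,
$$\mathbb E\,\psi_E\Big(\sum_jE_j\cos\theta_j\Big)=\kappa(E),\qquad E=\sum_jE_j,\tag{3.2}$$
for almost every $(E_1,\dots,E_d)$.

The law of $\sum_jE_j(1+\cos\theta_j)$ is absolutely continuous, and it is continuous in total variation on $[0,\infty)^d\setminus\{0\}$. So the left side of (3.2) is continuous there. It follows that $\kappa$ has a continuous version, that $\beta\in C^1$, and that (3.2) holds everywhere.

*Step 3: two Abel inversions.* Fix $E$. Take $E_1+E_2=E$, and $E_j=0$ for $j\ge3$. Write $\theta_{1,2}=\vartheta\pm\varphi$ with $\vartheta,\varphi$ independent and uniform. Then $E_1\cos\theta_1+E_2\cos\theta_2$ has the same law as
$$\sqrt{E^2-\ell^2\sin^2\varphi}\,\cos\vartheta,\qquad\ell=2\sqrt{E_1E_2},$$
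and $\ell$ ranges over $[0,E]$.

The Abel transform is injective: if $\chi$ is bounded and $\mathbb E\chi(r|\cos\vartheta|)=\kappa$ for almost all $r\in(0,E)$, then $\chi=\kappa$ almost everywhere on $(0,E)$. Applying this in $\varphi$ gives $\mathbb E\psi_E(r\cos\vartheta)=\kappa(E)$ for almost all $r<E$. Applying it in $\vartheta$ gives
$$\psi_E(u)+\psi_E(-u)=2\kappa(E)\qquad\text{for a.e. }u\in(0,E).\tag{3.3}$$

*Step 4: $\beta$ is constant.* Let $\zeta\in C_c^\infty(-R,R)$ be even with zero integral. Put $k=\delta*\zeta$ and $l=\gamma*\zeta$ on $(R,\infty)$. Testing (3.3) against $\zeta$ and $\zeta''$ gives $k=\beta l$ and $k''=\beta l''$. So
$$\beta'l^2=k'l-kl'$$
is constant. The function $l$ is bounded, since $\gamma$ is Lipschitz and $\int\zeta=0$. If the constant were nonzero, $\beta'$ would keep one sign and stay away from zero. This is impossible because $\beta$ is bounded. Thus $\beta'l=0$.

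Suppose that $\beta'$ does not vanish on an interval $(E',E'')$. For $E$ in this interval, $\gamma*\zeta(E)=0$ for all $\zeta$ as above with $R<E$. So $\gamma(E+u)+\gamma(E-u)$ does not depend on $u\in(-E,E)$. Hence $\gamma'(s)=\gamma'(t)$ almost everywhere on the open set
$$\{s,t>0:\ 2E'<s+t<2E''\}.$$
This forces $\gamma'$ to be locally constant, hence constant, on $(0,2E'')$. Since $\gamma(0)=0$, the definition of $\beta$ shows that $\beta$ is constant on $(0,E'')$, a contradiction. Therefore $\beta$ is constant and $\pi_e=M_\beta\otimes M_\beta$.

*Step 5: $\Gamma$ is odd.* For $\eta,\xi\in\mathbb C^d$ let
$$\mathcal E_{\eta,\xi}=\exp\big(\eta\cdot y+\xi\cdot v-(\eta\cdot\eta+\xi\cdot\xi)/2\beta\big).$$
Then
$$\int\mathcal A\mathcal E_{\eta,\xi}\,d\pi_e=\int\mathcal E_{\eta,\xi}\,g\,d\pi_e=\Gamma(\xi).\tag{3.4}$$
For real $\xi$, the function $\int_0^{2\pi}\mathcal E_{\xi\sin\vartheta,\,\xi\cos\vartheta}\,d\vartheta$ is $T_e$-invariant whenever $e_1$ is parallel to $\xi$. By (3.1), $g^{T_e}=0$. Thus $\int_0^{2\pi}\Gamma(\xi\cos\vartheta)\,d\vartheta=0$, and every homogeneous component of $\Gamma$ of even degree vanishes.

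If $A$ is odd, then $g$ and $\Gamma$ are even. So $\Gamma=0$ and $A$ is thermal. ∎

**Proof of Proposition 2.5.** Call $N$ *monotone* if
$$\langle h-k,\rho_h-\rho_k\rangle\le0\qquad\text{for all }h,k\in C_c^\infty.\tag{3.5}$$
We must find an $N$ that is not monotone.

*Step 1: if $N$ is monotone, then $\rho_h=\rho_e$ for all $h\in\mathcal S$ and all frames $e$ diagonalizing $N$.* By truncation and the uniform moment bounds, (3.5) extends to $\mathcal S$. Let $q=q_\alpha$ with rationally independent $\alpha_j$.

By (3.5), the function $b\mapsto\langle q,\rho_{h+bq}\rangle$ is non-increasing. By Lemma 2.3(c), it has the same limit at $+\infty$ and $-\infty$. Hence $\langle q,\rho_h\rangle=\langle q,\rho_e\rangle$ for every $h\in\mathcal S$.

Now apply (3.5) to $h$ and $k+bq$. The terms containing $q$ cancel, leaving
$$\langle h-k,\rho_h-\rho_{k+bq}\rangle\le0.$$
Letting $b\to\infty$ gives $\langle h-k,\rho_h-\rho_e\rangle\le0$ for every $k\in\mathcal S$. So $\rho_h=\rho_e$.

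*Step 2: the isotropic trap.* If $I$ is not monotone, we are done. Otherwise Step 1 shows that $\rho_e$ does not depend on $e$, and Proposition 2.4 applies. This is impossible for an odd non-thermal $A$. In the remaining case, $\pi_e=M_\beta\otimes M_\beta$, and $\Gamma$ has a nonzero homogeneous component of some degree $2m+1\ge3$.

*Step 3: a resonant trap.* That component is odd, so it is not constant on the unit sphere, which is connected. It therefore has a nonzero tangential derivative, at some point $e_1$ and in some direction $e_2$. Complete $(e_1,e_2)$ to a frame $e$. Then
$$D:=\partial_1^{2m}\partial_2\Gamma(0)\in\mathbb R\setminus\{0\}.$$

Take $N=\mathrm{diag}(1,2m,1,\dots,1)$ in this frame, and $q$ as in Step 1. The polynomial $u=w_1^{2m}\bar w_2$ is $G_N$-invariant, and $X_\alpha u=i(2m\alpha_1-\alpha_2)u$. The function $e^{sw_1+t\bar w_2}$ is of the form $\mathcal E_{\eta,\xi}$ with $\xi=se_1+te_2$. Differentiating (3.4) therefore gives $\int\mathcal Au\,d\pi_e=D$.

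Test the equation for $\pi_{bq}$ against $u$ and take real parts. As $b\to\infty$,
$$b(2m\alpha_1-\alpha_2)\,\mathrm{Im}\int u\,d\pi_{bq}=\mathrm{Re}\int\mathcal Au\,d\pi_{bq}\longrightarrow D.$$
Expanding $y_j=(w_j-\bar w_j)/2i$ gives $(y_1^{2m}y_2)^{G_N}=-(-4)^{-m}\,\mathrm{Im}\,u$. Hence $\langle y_1^{2m}y_2,\rho_{bq}\rangle\ne0$ for large $b$, and $\rho_{bq}\ne M_\beta=\rho_e$. By Step 1, $N$ is not monotone. ∎

### 3.2 Proof of main results for general frictions

**Proof of Theorem 1.2.** Take $N,h_0,h_1$ from Proposition 2.5 and put $\phi=h_1-h_0$. The function $m(s)=\langle\phi,\rho_{h_0+s\phi}\rangle$ is continuous, and $m(0)<m(1)$.

Choose levels $m(0)=m_1<\dots<m_J=m(1)$. Let $s_1<\dots<s_J$ be their first hitting times in $[0,1]$. Choose $\varepsilon>0$ so that the intervals $I_j=[m_j-3\varepsilon,m_j+3\varepsilon]$ are disjoint. Because the $s_j$ increase, there is a smooth **convex** function $\psi$, with $\psi'$ and $\psi''$ bounded, such that $\psi'=s_j$ on $I_j$. Set
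$$\mathcal H(\rho)=\langle h_0,\rho\rangle+\psi(\langle\phi,\rho\rangle).$$
This energy is flat convex and does not depend on $\omega$. Define $H'$ by (2.1). Whenever $\langle\phi,\rho\rangle\in I_j$, we have $\frac{\delta\mathcal H}{\delta m}(\rho,\cdot)=h_0+s_j\phi$.

*Equilibria.* Put $f^{(j)}=\pi^\omega_{h_0+s_j\phi}$. By Lemma 2.3(b), $|\langle\phi,f^{(j)}\rangle-m_j|<\varepsilon$ for large $\omega$. So the $f^{(j)}$ are distinct stationary solutions. We now fix such an $\omega$.

*Stability.* Let $\tilde f_t$ be the evolution of $f_0$ under $\mathcal L^\omega_{h_0+s_j\phi}$, and suppose that $r=\mathcal W_2(f_0,f^{(j)})\le1$. Gronwall's lemma and Lemma 2.1(b) give
$$\mathcal W_2(\tilde f_t,f^{(j)})\le C\min(re^{Ct},e^{-ct}).$$
For small $r$, it follows that $\langle\phi,\tilde f_t\rangle\in I_j$ for all $t$. Then $\tilde f_t$ solves (0.1), which proves assertion 1.

*Slow mixing.* Apart from the trap and the friction, the force on each particle is bounded. So $\sum_iQ(z_i)$, with $Q$ from Lemma 2.2 for $h=0$, is a Lyapunov function for (0.2). Lemma 2.1(b) gives a unique invariant law $\Pi_n$, which attracts in $\mathcal W_2$.

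Consider $n$ independent stationary copies of the $j$-th frozen diffusion, and put
$$\Sigma_t=\frac1n\sum_i\phi(Y_t^i)-\langle\phi,f^{(j)}\rangle.$$
These copies solve (0.2) as long as $|\Sigma_t|\le2\varepsilon$. Hoeffding's inequality gives $\mathbb P(|\Sigma_t|\ge\varepsilon)\le2e^{-c'n}$. The process $\Sigma$ is $C^1$, and $\mathbb E|\dot\Sigma_t|^2\le C$.

If $|\Sigma_0|<\varepsilon$ and $|\Sigma|$ reaches $2\varepsilon$ before time $T$, then $\int_0^T|\dot\Sigma_t|\mathbf 1_{|\Sigma_t|\ge\varepsilon}\,dt\ge\varepsilon$. The Markov and Cauchy–Schwarz inequalities give
$$\mathbb P\Big(\sup_{t\le T}|\Sigma_t|\ge2\varepsilon\Big)\le2e^{-c'n}+CTe^{-c'n/2}.$$
Outside this event, the empirical mean of $\phi$ in (0.2) stays in $I_j$ until time $T$. The $I_j$ are disjoint, so assertion 2 follows with any $c<c'/4$.

*Chaos.* Suppose that chaos propagated uniformly in time. Letting $t\to\infty$ would give $n^{-1/2}\mathcal W_2(\Pi_n,(f^{(j)})^{\otimes n})\to0$ for every $j$. This is impossible, since $n^{-1/2}\mathcal W_2(f^{\otimes n},f'^{\otimes n})=\mathcal W_2(f,f')$. ∎

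**Proof of Theorem 1.1.** Clearly 2 implies 4. By Theorem 1.2, each of 3 and 4 implies 1. It remains to show that 1 implies 2 and 3, for which we follow the scheme of [8].

Write $A=a+\beta v+A_0$ with $\nabla\cdot(A_0M_\beta)=0$. Adding $\int a\cdot p\,d\mu$ to $H$, we may assume that $a=0$. The law $\Pi_n\propto e^{-\beta(H_n(\mathbf p)+|\mathbf v|^2/2)}$ is invariant for (0.2). By A3 it is uniformly log-concave. So it satisfies the log-Sobolev and Talagrand inequalities with constants independent of $n$ [2], and its second moment is $O(n)$.

*Step 1: the particle system.* We claim that, with constants independent of $n$,
$$\mathcal W_2(\nu S_t^n,\Pi_n)\le Ce^{-ct}\mathcal W_2(\nu,\Pi_n).\tag{3.6}$$

Smooth $H_n$ by convolution, and smooth $A_0$ by the Ornstein–Uhlenbeck semigroup $O_s$ of $M_\beta$. This preserves the convexity and Lipschitz bounds. It also preserves the constraint on $A_0$, because
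$$\int O_sA_0\cdot\nabla\varphi\,M_\beta=e^s\int A_0\cdot\nabla O_s\varphi\,M_\beta=0.$$
Inequality (3.6) passes to the limit in this approximation. We may thus assume that the drift has bounded derivatives of all positive orders.

The density $u_t$ of $\nu S^n_t$ with respect to $\Pi_n$ solves
$$\partial_tu=\Delta_{\mathbf v}u-\mathbf v\cdot\nabla_{\mathbf p}u+(\nabla H_n-\beta\mathbf v+A_0)\cdot\nabla_{\mathbf v}u,$$
where $A_0$ acts on each particle. Assume first that $u_0$ is smooth, bounded above and below, and has bounded derivatives. Put $x=\nabla_{\mathbf p}u$, $x'=\nabla_{\mathbf v}u$, $r=\frac16\min(t,1)$, and
$$I(t)=\int\frac{r^3|x|^2+r^2x\cdot x'+r|x'|^2}{u}\,d\Pi_n.$$

The gradients $x$ and $x'$ solve the same equation as $u$, with the additional terms $\nabla^2H_n\,x'$ and $-x+((\nabla A_0)^{T}-\beta)x'$ respectively. The integrand of $I$ is convex in $(u,x,x')$, so the diffusion contributes a non-positive term. Therefore
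$$I'\le\int\frac{-\frac12r^2|x|^2+C(r|x||x'|+|x'|^2)}{u}\,d\Pi_n\le\int\frac{-\frac14r^2|x|^2+C_1|x'|^2}{u}\,d\Pi_n.$$

The entropy has derivative $-\int|x'|^2u^{-1}\,d\Pi_n$. So $(C_1+1)\mathrm{Ent}(u_t)+I(t)$ is non-increasing. By the log-Sobolev inequality it decays exponentially for $t\ge1$. As $I(0)=0$, we obtain $\mathrm{Ent}(u_t)\le Ce^{-ct}\mathrm{Ent}(u_0)$, and this extends to all densities by approximation.

Lemma 2.1(a) and convexity of the relative entropy give $\mathrm{Ent}(\nu S_1^n\,|\,\Pi_n)\le C\mathcal W_2^2(\nu,\Pi_n)$. Talagrand's inequality now yields (3.6) for $t\ge1$. Gronwall's lemma covers $t\le1$.

*Step 2: the limit $n\to\infty$.* Put $d_n=n^{-1/2}\mathcal W_2$. Synchronous coupling and the law of large numbers in $\mathcal W_2$ give the classical finite-time estimate
$$\sup_{t\le T}d_n(f_0^{\otimes n}S_t^n,f_t^{\otimes n})\to0.\tag{3.7}$$
Let $\Delta(f)=\limsup_nd_n(f^{\otimes n},\Pi_n)$, which is finite. By (3.6) and (3.7),
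$$\Delta(f_t)\le Ce^{-ct}\Delta(f_0).$$
By the triangle inequality,
$$|\Delta(f)-\Delta(f')|\le\mathcal W_2(f,f')\le\Delta(f)+\Delta(f').$$
So $(f_t)$ is Cauchy. Its limit $f_\infty$ is stationary and satisfies $\Delta(f_\infty)=0$. Hence $\Delta=\mathcal W_2(\cdot,f_\infty)$, which proves 2.

For $t\ge T$, comparing both laws with $\Pi_n$ gives $d_n(f_0^{\otimes n}S_t^n,f_t^{\otimes n})\le Ce^{-cT}+o(1)$ as $n\to\infty$, uniformly in $t$. Together with (3.7), this proves 3. ∎

### 3.3 Proof of main results for odd frictions

Throughout this subsection, $N=I$.

**Proof of Theorem 1.3.** The energy $H'(\mu)=-\frac\lambda2|\int p\,d\mu|^2$ has $\|H'\|_*=\lambda$. It makes (0.1) translation invariant, which rules out a unique stationary solution. So $c_*\le\lambda$ for every friction. Theorem 1.1 gives equality for thermal $A$.

For odd non-thermal $A$, Theorem 1.2 gives $c_*\le C\sqrt\lambda$ for large $\lambda$. The bound $c_*\le\lambda$ covers the other values.

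For the lower bound, couple two solutions synchronously, and let $(y,v)$ be their difference in the rescaled variables. Put $\theta=\|H'\|_*/(\lambda_A\omega)$ and assume $\theta<1$. With $L^2(\mathbb P)$ norms, the difference of the forces $\mathcal D_mH'$ has norm at most $\theta\lambda_A\|y\|$. Therefore
$$\begin{aligned}\frac d{dt}\mathbb E\Big[|y|^2+|v|^2+\frac{\lambda_A}\omega y\cdot v\Big]&\le-\lambda_A(\|y\|^2+\|v\|^2)+2\theta\lambda_A\|y\|\|v\|+\frac{\lambda_A}\omega\|y\|\big([A]_1\|v\|+\theta\lambda_A\|y\|\big)\\&\le-\lambda_A\Big(1-\theta-\frac{3[A]_1}{2\omega}\Big)(\|y\|^2+\|v\|^2).\end{aligned}$$
If $\|H'\|_*<\lambda_A(\omega-\frac32[A]_1)$, the last bracket is positive and the quadratic form on the left is positive definite. The flow is then a strict contraction for a complete metric equivalent to $\mathcal W_2$. This gives exponential ergodicity. ∎

**Proof of Theorem 1.4.** By Proposition 2.4, some $\rho_e$ differs from $\rho_0$. By Lemma 2.3(c), there is a quadratic form $q$ with $\rho_q\ne\rho_0$. Hence $|\hat\rho_q-\hat\rho_0|\ge4\varepsilon$ on some open ball $O$, for some $\varepsilon>0$.

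The span of the functions $\cos(\xi\cdot y)$, $\xi\in O$, is dense among even functions for $C^1_{\rm loc}$ convergence. Indeed, an even compactly supported distribution that annihilates this span has an entire Fourier transform vanishing on $O$, so it is zero. Since $h\mapsto\rho_h$ is continuous for that convergence, there is a finite sum
$$h(y)=\sum_lt_l\cos(\xi_l\cdot y),\qquad\xi_l\in O,$$
such that $|\hat\rho_h-\hat\rho_0|\ge2\varepsilon$ on $O$.

Because $A$ is odd and $h$ is even, $\rho_h^\omega$ and $\rho_0^\omega$ are even. For large $\omega$, the real numbers $D_l=\hat\rho^\omega_h(\xi_l)-\hat\rho^\omega_0(\xi_l)$ satisfy $|D_l|\ge\varepsilon$. Put
$$W_0(y)=\sum_l\frac{t_l}{D_l}\cos(\xi_l\cdot y),\qquad\text{so that}\qquad W_0*(\rho_h^\omega-\rho_0^\omega)=h.$$
Choose $K$, independent of $\omega$, with $K\ge1+\|\nabla^2W_0\|_{\mathrm{op},\infty}$. Set
$$\tilde W=W_0+\tfrac K2|y|^2,\qquad\tilde U=-W_0*\rho_0^\omega-\tfrac K2|y|^2.$$
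Both laws are centred. So, up to additive constants, $\tilde U+\tilde W*\rho$ equals $0$ at $\rho=\rho_0^\omega$ and equals $h$ at $\rho=\rho_h^\omega$. Thus $\pi_0^\omega$ and $\pi_h^\omega$ are distinct stationary solutions for
$$U(p)=\tfrac\lambda2|p|^2+\omega^{-1}\tilde U(\omega p),\qquad W(p)=\omega^{-1}\tilde W(\omega p).$$
These potentials satisfy the stated bounds. ∎

**Proof of Theorem 1.5.** We first find a periodic external force that extracts work from the system. We then add a force that spends exactly this work on moving the centre of mass. Finally, we realize the total force as the derivative of an autonomous energy.

Write $\{\varphi,\varphi'\}=\nabla_v\varphi\cdot\nabla_y\varphi'-\nabla_y\varphi\cdot\nabla_v\varphi'$. This bracket is invariant under every $T_e$, and $\mathcal F_h=\{h,\cdot\}$ and $X_I=\{E,\cdot\}$. Let $R_\vartheta:w\mapsto e^{i\vartheta}w$ be the flow of $X_I$, and set
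$$\varphi_{[1]}=\frac1{2\pi}\int_0^{2\pi}e^{-i\vartheta}\,\varphi\circ R_\vartheta\,d\vartheta.$$

*Step 1: an inverted mode.* By Proposition 2.4, some $\pi_e$ is not radial. Its density is a function of $(E_1,\dots,E_d)$ that is not a function of their sum. Squares span the test functions. So, after relabelling, there is a real $\Upsilon\in C_c^\infty((0,\infty)^d)$ with
$$\int(\partial_{E_1}-\partial_{E_2})(\Upsilon^2)\,d\pi_e\ne0.$$
Put $k=(l+1,-l,0,\dots,0)$ and $u=\Upsilon e^{ik\cdot\theta}\in C_c^\infty(\mathbb R^{2d})$. For a suitable $l\in\mathbb Z$,
$$\int\{\mathrm{Re}\,u,\mathrm{Im}\,u\}\,d\pi_e=\frac12\int\sum_jk_j\partial_{E_j}(\Upsilon^2)\,d\pi_e<0.\tag{3.8}$$

Since $\sum_jk_j=1$, the torus $T_e$ is the direct product of $G_I$ and the subtorus $\{\theta:k\cdot\theta\equiv0\}$. Choose $\alpha$ so that this subtorus is $G_\alpha$.

The mode $u$ comes from a function of the position alone. Write $u(z)=\int\tilde u(z')e^{iz'\cdot z}\,dz'$ with $\tilde u$ in the Schwartz class, and set
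$$\phi(y)=(2\pi)^d\int_{\mathbb R_+^d}\tilde u(\eta,0)\,e^{i\eta\cdot y}\,\eta_1\cdots\eta_d\,d\eta.$$
This function and all its derivatives are bounded. Polar coordinates in each plane show that $u$ is the $k$-th Fourier coefficient of $\phi$ along $T_e$. Equivalently,
$$(\phi_{[1]})^{G_\alpha}=u.\tag{3.9}$$

*Step 2: negative absorption.* Let $\sigma_{\nu,\varepsilon}$ be the invariant law of $\mathcal A^{T_e}-\nu X_I+\varepsilon\{\mathrm{Re}\,u,\cdot\}$. By (F), it tends to $\pi_e$ as $\varepsilon\to0$. We claim that for some $\nu\in\mathbb R$ and all small $\varepsilon>0$,
$$\mathrm{Im}\int u\,d\sigma_{\nu,\varepsilon}<0.\tag{3.10}$$

Let $S_t$ be the semigroup of $\mathcal A^{T_e}$. It commutes with $T_e$, so $X_IS_tu=iS_tu$ and $S_tu(0)=0$. Synchronous coupling gives $[S_tu]_1\le e^{-\lambda_At/2}[u]_1$. Hence
$$u_\nu=\int_0^\infty e^{-i\nu t}S_tu\,dt$$
is Lipschitz and solves $(\mathcal A^{T_e}-\nu X_I)u_\nu=-u$. It is $C^2$ by elliptic regularity. Testing the equation for $\sigma_{\nu,\varepsilon}$ against $u_\nu$ gives, as $\varepsilon\to0$,
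$$\frac1\varepsilon\int u\,d\sigma_{\nu,\varepsilon}=\int\{\mathrm{Re}\,u,u_\nu\}\,d\sigma_{\nu,\varepsilon}\longrightarrow\int_0^\infty e^{-i\nu t}r(t)\,dt,\qquad r(t)=\int\{\mathrm{Re}\,u,S_tu\}\,d\pi_e.$$

The function $r$ decays exponentially. It is continuous, because $t\mapsto\nabla S_tu$ is weak-$*$ continuous in $L^\infty$ and $\pi_e$ has a density. Suppose that the limit had non-negative imaginary part for every $\nu$. Integrating against $e^{-s^2\nu^2}d\nu$ and letting $s\to0$ would give $\mathrm{Im}\,r(0)\ge0$. This contradicts (3.8), and (3.10) follows.

Fix such $\nu$ and $\varepsilon$, with $\varepsilon[\nabla\mathrm{Re}\,\phi_{[1]}]_1\le\lambda_A/4$.

*Step 3: the power takes both signs.* For $\zeta\in\mathbb C^d$ put $\phi^\zeta=\varepsilon\phi+\zeta\cdot y$. Let $\bar\pi_\zeta$ be the invariant law of
$$\bar{\mathcal L}_\zeta=\mathcal A^{G_I}+bX_\alpha-\nu X_I+\{\mathrm{Re}\,\phi^\zeta_{[1]},\cdot\},$$
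and define
$$\mathcal P(\zeta)=\mathrm{Im}\int\phi^\zeta_{[1]}\,d\bar\pi_\zeta,\qquad\mathsf w(\zeta)=\int w\,d\bar\pi_\zeta.$$
Both are continuous in $\zeta$. By Lemma 2.3(a) and (3.9), $\bar\pi_0$ tends to the $G_\alpha$-invariant law $\sigma_{\nu,\varepsilon}$ as $b\to\infty$. By (3.10), we can fix $b$ so that $\mathcal P(0)<0$.

On the other hand, $\{\mathrm{Re}\,\phi^\zeta_{[1]},E\}=\mathrm{Im}\,\phi^\zeta_{[1]}$. Testing against $E$ gives
$$\mathcal P(\zeta)=\int(z\cdot A^{G_I}-d)\,d\bar\pi_\zeta\ge\tfrac{\lambda_A}2|\mathsf w(\zeta)|^2-d.\tag{3.11}$$

The map $\mathsf w$ is a homeomorphism of $\mathbb C^d$. To see this, note that the drift of $\bar{\mathcal L}_\zeta$ is $\mathbf b_0+\mathbf c$, where $\mathbf c=\frac12(\mathrm{Im}\,\zeta,-\mathrm{Re}\,\zeta)$ and $-\mathbf b_0$ is Lipschitz and $\frac{\lambda_A}4$-monotone. Let $\Xi$ be the difference process in a stationary synchronous coupling for two values $\mathbf c,\mathbf c'$. Stationarity of $\mathbb E|\Xi|^2$ and of $\mathbb E\Xi$ gives
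$$\tfrac{\lambda_A}4\mathbb E|\Xi|^2\le(\mathbf c-\mathbf c')\cdot\mathbb E\Xi,\qquad|\mathbf c-\mathbf c'|^2\le[\mathbf b_0]_1^2\,\mathbb E|\Xi|^2.$$
So the mean is a continuous, strongly monotone function of $\mathbf c$, hence a homeomorphism.

Since $d\ge2$, we can choose $w_*$ close to $\mathsf w(0)$ with linearly independent real and imaginary parts. Put $\zeta_s=\mathsf w^{-1}(sw_*)$. By continuity and (3.11), there is $s_1>1$ with
$$\mathcal P(\zeta_1)<0<\mathcal P(\zeta_{s_1}).\tag{3.12}$$

*Step 4: zero work at finite stiffness.* For $s\in[1,s_1]$, consider the diffusion with generator $\mathcal L^\omega_{h_\vartheta}$, where
$$h_\vartheta=bq_\alpha+\mathrm{Re}(e^{-i\vartheta}\phi^{\zeta_s}),\qquad\vartheta=(\omega+\nu)t.$$
By Lemma 2.2, for large $\omega$ it has a unique periodic law $(f_\vartheta)$, with uniformly bounded moments. By uniqueness, this law is continuous in $s$.

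The rotated laws $f'_\vartheta=(R_{-\vartheta})_\#f_\vartheta$ satisfy
$$(\omega+\nu)\frac d{d\vartheta}\langle\varphi,f'_\vartheta\rangle=\langle\mathcal L_\vartheta\varphi,f'_\vartheta\rangle,\qquad\mathcal L_\vartheta\varphi=\big[(\mathcal A-\nu X_I+\mathcal F_{h_\vartheta})(\varphi\circ R_{-\vartheta})\big]\circ R_\vartheta.$$
The mean of $\mathcal L_\vartheta$ over $\vartheta$ is $\bar{\mathcal L}_{\zeta_s}$. Let $\omega\to\infty$ along a sequence on which $s$ converges. The equation shows that any limit of $f'_\vartheta$ is independent of $\vartheta$. Integrating over a period shows that the limit solves $\bar{\mathcal L}_{\zeta_s}^*\pi=0$. Hence $f'_\vartheta\to\bar\pi_{\zeta_s}$, uniformly in $\vartheta$ and $s$. In particular,
$$\frac1{2\pi}\int_0^{2\pi}\langle\partial_\vartheta h_\vartheta,f_\vartheta\rangle\,d\vartheta\longrightarrow\mathcal P(\zeta_s).$$
By (3.12), for every large $\omega$ the left side vanishes for some $s\in[1,s_1]$. We fix this $s$.

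*Step 5: the autonomous energy.* Put $\Theta(y)=(y,\mathrm{Re}\,\phi,\mathrm{Im}\,\phi)\in\mathbb R^{d+2}$. Write
$$h_\vartheta=bq_\alpha+\mathbf a(\vartheta)\cdot\Theta,\qquad m(\vartheta)=\langle\Theta,f_\vartheta\rangle.$$
The choice of $s$ means that $\int_0^{2\pi}\mathbf a'\cdot m\,d\vartheta=0$. So $\mathbf a\cdot m'$ has a periodic primitive $\Sigma$, which we normalize by $\Sigma(0)=0$.

We have $m'=\frac\omega{\omega+\nu}\langle X_I\Theta,f_\vartheta\rangle$. Differentiating once more and using the moment bounds shows that $m$ is bounded in $C^2$, uniformly in $\omega$.

Choose a real linear map $\Lambda:\mathbb R^d\to\mathbb C$ with $\Lambda(\mathrm{Im}\,w_*)=1$ and $\Lambda(\mathrm{Re}\,w_*)=i$. Let it act on the first $d$ coordinates of $\mathbb R^{d+2}$. By Step 4, $\Lambda m(\vartheta)-se^{i\vartheta}\to0$ in $C^1$. Thus $\vartheta\mapsto\arg\Lambda m(\vartheta)$ is a diffeomorphism of the circle whose inverse is bounded in $C^2$. Composing this inverse with $x\mapsto\arg\Lambda x$ gives a circle-valued map $\tau$ on $\{\Lambda x\ne0\}$ with $\tau(m(\vartheta))=\vartheta$.

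Fix $\chi\in C_c^\infty(\{|\Lambda x|>\frac12\})$, independent of $\omega$ and equal to $1$ near the curves $m$. Set
$$\Psi(x)=\chi(x)\Big[\Sigma(\tau(x))+\mathbf a(\tau(x))\cdot\big(x-m(\tau(x))\big)\Big].$$
Then $\Psi$ is bounded in $C^2$, uniformly in $\omega$. Since $\Sigma'=\mathbf a\cdot m'$, we have $\nabla\Psi(m(\vartheta))=\mathbf a(\vartheta)$. Define
$$\mathcal H(\rho)=b\langle q_\alpha,\rho\rangle+\Psi(\langle\Theta,\rho\rangle),$$
and define $H'$ by (2.1). Then $\|H'\|_*\le C\sqrt\lambda$. The flat derivative of $\mathcal H$ at the $y$-marginal of $f_\vartheta$ is $h_\vartheta$. So $t\mapsto f_{(\omega+\nu)t}$ is a periodic solution of (0.1). It is not constant, because $\Lambda m$ winds around the origin.

*Step 6: uniqueness of the equilibrium.* Freeze the measure argument at any law. The frozen potential $h$ is $bq_\alpha$ plus a function with uniformly bounded gradient. By Lemma 2.2, its invariant law has uniformly bounded moments. Testing against $v$ gives
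$$\omega\,\mathbb EY=-\mathbb E[A(V)+\nabla h(Y)]=O(1).$$
For large $\omega$ it follows that $|\Lambda\,\mathbb EY|<\frac12$. So at every law in the range of $\Phi$, the frozen potential is $bq_\alpha$. Hence $\Phi\circ\Phi$ is constant and $\Phi$ has exactly one fixed point. Fixed points of $\Phi$ correspond one to one to stationary solutions. ∎

## References

1. M. A. Aboubacrine Assadek, *Exponential ergodicity of mean-field Langevin dynamics by synchronous coupling*, arXiv:2509.03124.
2. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
3. V. Bogachev, N. Krylov, M. Röckner, S. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*, AMS, 2015.
4. F. Bolley, A. Guillin, F. Malrieu, *Trend to equilibrium and particle approximation for a weakly selfconsistent Vlasov–Fokker–Planck equation*, ESAIM M2AN 44 (2010).
5. F. Chen, Y. Lin, Z. Ren, S. Wang, *Uniform-in-time propagation of chaos for kinetic mean field Langevin dynamics*, Electron. J. Probab. 29 (2024).
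6. M. H. Duong, J. Tugaut, *Stationary solutions of the Vlasov–Fokker–Planck equation: existence, characterization and phase-transition*, Appl. Math. Lett. 52 (2016).
7. M. Freidlin, A. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.
8. A. Guillin, P. Monmarché, *Uniform long-time and propagation of chaos estimates for mean field kinetic particles in non-convex landscapes*, J. Stat. Phys. 185 (2021).
9. A. Guillin, F.-Y. Wang, *Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality*, J. Differential Equations 253 (2012).
10. M. Hairer, *Convergence of Markov Processes*, lecture notes, Section 3. See also M. Hairer, J. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, Progr. Probab. 63 (2011).
11. E. Luçon, C. Poquet, *Periodicity induced by noise and interaction in the kinetic mean-field FitzHugh–Nagumo model*, arXiv:1811.00305.
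12. A. Manacorda, A. Puglisi, A. Sarracino, *Coulomb friction driving Brownian motors*, arXiv:1402.5266.
13. P. Monmarché, *Long-time behaviour and propagation of chaos for mean field kinetic particles*, Stochastic Process. Appl. 127 (2017).
14. W. Pusz, S. L. Woronowicz, *Passive states and KMS states for general quantum systems*, Comm. Math. Phys. 58 (1978).
15. M. Scheutzow, *Noise can create periodic behavior and stabilize nonlinear diffusions*, Stochastic Process. Appl. 20 (1985).
16. K. Schuh, *Global contractivity for Langevin dynamics with distribution-dependent forces and uniform in time propagation of chaos*, arXiv:2206.03082.
17. H. Scovil, E. Schulz-DuBois, *Three-level masers as heat engines*, Phys. Rev. Lett. 2 (1959).
18. C. Villani, *Hypocoercivity*, Mem. Amer. Math. Soc. 202 (2009).
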